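# How Little Exploration Is Enough? An Exact Threshold for Games on Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-Learning converges in a network game once exploration exceeds a multiple of the spectral radius of the network. We ask how far below this rate a Quantal Response Equilibrium (QRE) can be reached by any efficient method, when payoffs may be chosen after seeing the network.

On sparse random networks, the answer is found by replacing the network with its universal covering tree. Take a random $d$-regular network and games whose intensity of identical interests is at most $\sigma$. A unique, globally stable QRE is guaranteed only down to the exploration rate $\sigma d/4$. We show that the computational threshold is exactly $\sigma\sqrt{d-1}/2$. Above it, a bounded number of broadcast signals steers Q-Learning to any QRE, and all QRE can be approximated in polynomial time. Below it, linearly many signals may be needed, and finding a QRE to constant accuracy is PPAD-hard on the same network. We also find the exact threshold for random lifts with community-dependent rates, and for lattices of dimension at least three, where independent Q-Learning is already optimal.

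## 1 Introduction

Exploration stabilises multi-agent learning, at a price. Hussain, Leonte, Belardinelli and Piliouras [1] quantified both sides of this trade. They proved that Q-Learning converges when exploration is large compared with a norm of the network, and that its limit is an approximate Nash Equilibrium whose error bound grows with the exploration rates. They then proposed a centralised scheme which lowers these rates until learning stops converging.

Such a scheme might halt because Q-Learning is a limited algorithm. It might also halt because the equilibrium has become intractable. This suggests the following question:

> *On a given network, how much of the required exploration is needed by Q-Learning, and how much is needed by every efficient method?*

**Model and Contribution.** We study network polymatrix games with a bounded number of actions and bounded intensity of identical interests, the parameter used in [1]. We prove two theorems.

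The first applies to a broad class of random networks. If the monotonicity condition behind [1] holds for the game *unfolded onto the covering tree*, then its equilibria are easy to stabilise and to compute. The second shows that if the condition can fail inside every ball of some fixed radius, then well-connected networks carry PPAD-hard games. The two theorems meet exactly on random regular networks and random lifts.

**Related Work.** Existing guarantees for Q-Learning on random networks require exploration proportional to the spectral radius, and so to the degree [2]. Wang [3] identified the sharp constant in spectral conditions for logit fixed points. We use that constant together with the relative entropy Lyapunov function of [4].

Approximate Nash Equilibria are PPAD-hard on networks designed by the reduction [5]. Yau [6] gave a quasi-polynomial algorithm for smooth polymatrix games on random networks of polylogarithmic degree. We know of no exact computational threshold for equilibria on a prescribed random network. The model for such a result is the Weitz–Sly threshold for approximate counting [7]. Searching over a low-rank part of the interaction is an established technique [8, 9], and our task is to determine where that rank is bounded.

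Friedman [10] and Bordenave and Collins [11] compare a random network with its covering tree, but their weights are fixed before the network is drawn. Arbitrary signings are treated in [12], following [13]. On a random $d$-regular network, those results control only eigenvalues of order $d^{3/4}$ or more. Our Lemma B.1 is a first-moment entropy inequality in the spirit of Backhausz and Szegedy [14].

## 2 Preliminaries

### 2.1 Game Model

There are $N$ agents on a simple undirected network with adjacency matrix $G$. Each has at most $n$ actions, and we pad matrices with zeros where needed. An edge $\{k,l\}$ carries payoff matrices $A^{kl},A^{lk}$, which are the blocks of a matrix $A$. A joint mixed strategy $x\in\Delta$ yields the rewards $r(x)=Ax$.

Agent $k$ has exploration rate $T_k>0$, and $D$ is the diagonal matrix which multiplies the coordinates of agent $k$ by $T_k$. Unmarked norms are Euclidean or operator norms, and $\lambda_i$ is the $i$-th largest eigenvalue.

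**Definition 2.1 (QRE).** A strategy $x$ is an *$\epsilon$-QRE* if $\|x_k-\operatorname{softmax}(r_k(x)/T_k)\|_1\le\epsilon$ for all $k$. It is a *QRE* if this holds with $\epsilon=0$.

**Game Structure.** The *intensity of identical interests* [1] is $\sigma_I=\max_{\{k,l\}}\|A^{kl}+(A^{lk})^\top\|$. We define the *gain matrix* of the game, and the *gain* of a network $H$ with given rates, by
$$W=\tfrac14D^{-1/2}(A+A^\top)D^{-1/2},\qquad \nu(H)=\|D^{-1/2}HD^{-1/2}\|.$$

The *universal cover* $\tilde G$ replaces each component of $G$ by its tree of non-backtracking walks from a root. Copying rates and blocks along the covering map gives a bounded self-adjoint operator $\tilde W$. Let $\tilde\lambda(W)$ be the top of its spectrum. Replacing a vector by its vector of block norms shows that
$$\lambda_1(W)\le\tfrac14\sigma_I\,\nu(G),\qquad \tilde\lambda(W)\le\tfrac14\sigma_I\,\nu(\tilde G).\tag{1}$$
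For a $d$-regular network with common rate $T$, we have $\nu(G)=d/T$ and $\nu(\tilde G)=2\sqrt{d-1}/T$.

**Definition 2.2 (Spread, cf. [15]).** A random network is *$c_0$-spread*, with $c_0\ge1$, if every set $F$ of pairs lies in its edge set with probability at most $(c_0/N)^{|F|}$.

Uniformly random regular networks are spread (Lemma A.2). So are *random lifts* of a fixed graph $B$, in which each vertex of $B$ becomes a community of equal size and each edge becomes an independent uniform perfect matching. We write "w.h.p." for "with probability tending to one as $N\to\infty$".

### 2.2 Learning Model

Q-Learning updates $Q_k\leftarrow(1-\alpha_k)Q_k+\alpha_kr_k(x)$ and plays $x_k=\operatorname{softmax}(Q_k/T_k)$. Its continuous-time form is
$$\frac{\dot x_{ki}}{x_{ki}}=r_{ki}(x)-T_k\ln x_{ki}-\langle x_k,\,r_k(x)-T_k\ln x_k\rangle.\tag{QLD}$$

**Definition 2.3 (Steering).** A QRE $\bar x$ can be *steered with $p$ signals* if it is asymptotically stable under (QLD) with rewards $r(x)+U\psi(x)$, for some matrix $U$ with $p$ columns and some smooth $\psi:\Delta\to\mathbb R^p$ with $\psi(\bar x)=0$. The steering is *global* if $\bar x$ attracts every interior trajectory.

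Here a coordinator broadcasts $p$ numbers, and its intervention vanishes at equilibrium.

## 3 The Critical Exploration Rate in Network Games

By (1) and Lemma A.1, Q-Learning converges to a unique QRE whenever $\sigma_I\nu(G)<4$. Uniqueness can fail on any network once this inequality is reversed (Lemma C.1). Our results concern what lies beyond. Proofs are given in the Appendix.

**Theorem 3.1.** *Fix $d,n,c_0$, $\gamma\in(0,\frac12)$ and $0<T_-\le T_+$. There is an integer $p=p(d,n,c_0,\gamma)$ with the following property. Let $G$ be $c_0$-spread with maximum degree at most $d$. Then w.h.p., simultaneously for all games on $G$ and all rates in $[T_-,T_+]$ such that*
$$\tilde\lambda(W)\le1-2\gamma,\tag{T}$$
*the following hold for every $\epsilon\in(0,1)$.*

1. *Every QRE can be globally steered with $p$ signals.*
2. *The set of QRE is covered by $O(\epsilon^{-p})$ balls of radius $\epsilon\sqrt N$, with a constant independent of $N$.*
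3. *A deterministic algorithm outputs a list of $\epsilon$-QRE which comes within distance $\epsilon$ of every QRE. Its time is polynomial in the input length, $1/\epsilon$ and the largest payoff magnitude.*

The converse uses the PPAD-complete problem Pure-Circuit [5], recalled in Appendix A.

**Theorem 3.2.** *Fix $d$, $R$, a rational $\sigma>0$ and a finite set of positive rational rates. There are $c,\epsilon>0$ such that the following holds for large $N$. Let $G$ have maximum degree at most $d$ and rates from this set. Suppose that $\sigma\nu(H)>4$ for every ball $H$ of radius $R$ in $G$.*

1. *Some game on $G$ has a QRE which cannot be steered with fewer than $cN$ signals.*
2. *The same game has at least $2^{cN}$ QRE at pairwise distance at least $c\sqrt N$.*
3. *Suppose also that deleting at most $N^{3/5}$ agents always leaves a component larger than $2N/3$. Then any Pure-Circuit instance with at most $N^{1/20}$ nodes can be turned into a game on $G$, each of whose $\epsilon$-QRE decodes to a solution. Both maps take deterministic polynomial time.*

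*These games have two actions per agent, payoffs bounded independently of $N$, and $\sigma_I\le\sigma$.*

Call a regime *tractable* if the three conclusions of Theorem 3.1 hold for all games with $\sigma_I\le\sigma$, and *intractable* if those of Theorem 3.2 hold.

**Corollary 3.3.** *Fix $n\ge2$, a rational $\sigma$ and rational rates. Let $B$ be a connected graph with more edges than vertices. The following thresholds hold, w.h.p. in the random cases.*

| Network and rates | Unique, globally stable QRE | Tractable | Intractable |
|---|---|---|---|
| Random $d$-regular, $d\ge3$, rate $T$ | $T>\frac\sigma4d$ | $T>\frac\sigma2\sqrt{d-1}$ | $T<\frac\sigma2\sqrt{d-1}$ |
| Random lift of $B$, one rate per community | $\sigma\nu(B)<4$ | $\sigma\nu(\tilde B)<4$ | $\sigma\nu(\tilde B)>4$ |
| Torus $(\mathbb Z/L\mathbb Z)^j$, $j\ge3$, rate $T$ | $T>\frac\sigma2j$ | $T>\frac\sigma2j$ | $T<\frac\sigma2j$ |

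*Remark.* The reduction does not choose the network. Suppose that, below the threshold, a polynomial-time algorithm solved every game on even a constant fraction of the $d$-regular networks of each size. Sampling a network would then give a randomised polynomial-time algorithm for PPAD.

*Remark.* Condition (T) concerns the individual game and allows each agent its own rate. It can hold even when the worst-case bound (1) is uninformative.

### 3.1 Counting Unstable Directions

Condition (T) does not make the game monotone. It does confine the failure of monotonicity to boundedly many directions. A *weighting* of $G$ is a symmetric matrix with $n\times n$ blocks satisfying $\|W_{kl}\|\le G_{kl}$.

**Proposition 3.4.** *For all $d,n,c_0$ and $\eta>0$ there is $p$ such that, if $G$ is $c_0$-spread with maximum degree at most $d$, then w.h.p. every weighting $W$ of $G$ satisfies*
$$\lambda_p(W)<\tilde\lambda(W)+2\eta.$$

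Each weighting is compared with its own cover, although it may be chosen with full knowledge of $G$.

### 3.2 A Centralised Scheme

Let $(\lambda_i,u_i)$ be orthonormal eigenpairs of $W$, and let $U$ have the columns $\sqrt{2\max(\lambda_i,0)}\,D^{1/2}u_i$ for $i\le p$. The coordinator picks a target $w\in\mathbb R^p$ and broadcasts $w-U^\top x$. The agents run Q-Learning on the rewards
$$r^w(x)=Ax+U(w-U^\top x).\tag{2}$$
They converge for every target, and each QRE $\bar x$ is reached from the target $U^\top\bar x$. It therefore suffices to try the targets in a $p$-dimensional grid.

## 4 Examples

**Network Sato Game.** The gap in Corollary 3.3 contains games in which learning fails outright. The following is a variant of the game of [16].

**Proposition 4.1.** *Let $G$ be $d$-regular with a perfect matching, and let $T<\sigma d/6$. There is a three-action game on $G$, with $\sigma_I=\sigma$ and payoffs bounded independently of $N$, in which (QLD) converges only from a null set of initial conditions.*

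For even $N$, a random $d$-regular network has a perfect matching w.h.p. [17]. For $d\ge8$, the interval $\frac\sigma2\sqrt{d-1}<T<\frac\sigma6d$ is nonempty. In this interval, independent learners almost never converge in this game, while a bounded number of signals makes them converge from every interior start.

**Lattices.** The three-dimensional torus and a random $6$-regular network have the same $\|G\|_2$ and $\|G\|_\infty$, so the conditions of [1] treat them alike. Their computational thresholds are $3\sigma/2$ and $\sqrt5\,\sigma/2$ respectively.

**Fully Connected Network.** Let $T=a\sigma N$ for any fixed $a>0$. Then $\|W\|_F^2\le n/(16a^2)$, so at most $n/(4a^2)$ eigenvalues exceed $\frac12$. The scheme of Section 3.2 therefore runs in polynomial time at any fixed fraction of the rate which guarantees convergence.

## 5 Conclusion

On random regular networks and random lifts, guaranteed convergence to a unique QRE is governed by the spectral radius of the network. Tractability is governed by that of its covering tree. On lattices of dimension at least three the two thresholds coincide.

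We do not treat the critical rate itself, and our bound on $p$ is far too large for practice. The true growth of $p$ near the threshold remains open, as does the case of unboundedly many actions.

## A Preliminaries

### A.1 Monotone Rewards

**Lemma A.1.** *Let the rates lie in $[T_-,T_+]$. Let $r(x)=Mx+b$, where $\langle v,Mv\rangle\le2(1-\gamma)\langle v,Dv\rangle$ for all $v$ and $0<\gamma\le1$.*

1. *There is a unique QRE $\bar x$, and it is globally asymptotically stable in the interior of $\Delta$.*
2. *Replacing $b$ by $b'$ moves $\bar x$ by at most $\|b-b'\|/(2\gamma T_-)$.*
3. *Discrete Q-Learning, with suitable step sizes, comes within $\tau$ of $\bar x$ in a number of steps polynomial in $N$, $1/\tau$ and $\varrho=\max_x\|r(x)\|_\infty$.*

*Proof.* A QRE $\bar x$ exists by Brouwer's theorem, and each $r_k(\bar x)-T_k\ln\bar x_k$ is a constant vector. Put
$$v=x-\bar x,\qquad V=\sum_k\mathrm{KL}(\bar x_k\|x_k),\qquad \mathcal I=\langle v,D(\ln x-\ln\bar x)\rangle.$$
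Since $v_k$ sums to zero, $\|v_k\|^2\le\frac12\|v_k\|_1^2$. Pinsker's inequality then gives $V\ge\|v\|^2$ and $\mathcal I\ge2\langle v,Dv\rangle$. Hence
$$\langle v,r(x)-D\ln x\rangle=\langle v,Mv\rangle-\mathcal I\le-\gamma\mathcal I\le-\gamma T_-V.$$
The left side is $\dot V$ under (QLD), which proves 1. If $x$ is the QRE for $b'$, the left side equals $\langle v,b-b'\rangle$, and $\mathcal I\ge2T_-\|v\|^2$ gives 2.

For 3, take $\alpha_k=hT_k\le1$ and start from $Q=0$, so that $\|Q\|_\infty\le\varrho$ throughout. As a function of $D^{-1}Q$, $V$ has gradient $v$ and Hessian at most $\frac12I$. One step adds $h(r-Q)$ to $D^{-1}Q$, so
$$V^+\le(1-h\gamma T_-)V+h^2Nn\varrho^2.$$
After $t$ steps, $V\le e^{-h\gamma T_-t}N\ln n+hNn\varrho^2/(\gamma T_-)$. An inverse-polynomial $h$ suffices. Since $V$ is Lipschitz in $Q$, rounding each step to inverse-polynomial precision is harmless. ∎

### A.2 Spread Networks

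**Lemma A.2.** *Random $d$-regular networks and random lifts of a fixed graph are $O(1)$-spread. Any $c_0$-spread network of bounded degree satisfies the following w.h.p.*

1. *For fixed $\ell$, all but $o(N)$ balls of radius $\ell$ induce trees.*
2. *For fixed $\theta>0$, every set of $s\le c_1N$ agents spans at most $(1+\theta)s$ edges, where $c_1=c_1(\theta,c_0)>0$.*

*Proof.* In the configuration model with $m=dN/2$ edges, $f$ given pairs are all edges with probability at most
$$d^{2f}\Big/\prod_{i=0}^{f-1}(2m-2i-1)\le(ed^2/m)^f.$$
The model is simple with probability bounded below [17], and is then uniform. In a lift with communities of size $m$, a matching contains $f$ given pairs with probability at most $(m-f)!/m!\le(e/m)^f$. Both models are therefore spread.

The expected number of cycles of length $j$ is at most $c_0^j$, which gives 1. For 2, put $f=\lfloor(1+\theta)s\rfloor+1$. The probability of a violating set of size $s$ is at most
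$$\binom Ns\binom{\binom s2}{f}\Big(\frac{c_0}N\Big)^f\le(e^2c_0)^s\Big(\frac{ec_0s}N\Big)^{\max(1,\theta s)}.$$
For small $c_1$ this is at most $2^{-s}$, and it tends to zero for each fixed $s$. The sum over $s$ therefore tends to zero. ∎

### A.3 Results Used in the Reduction

A Pure-Circuit instance is a set of nodes, each the output of exactly one gate. A solution gives each node a value in $\{0,1,\bot\}$, subject to the following rules.

- **NOT** negates an input in $\{0,1\}$.
- **NOR** outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
- **PURIFY** has one input and two outputs. At least one output is in $\{0,1\}$, and an input in $\{0,1\}$ is copied to both.

**Theorem A.3** ([5, Corollary 2.3]). *Pure-Circuit is PPAD-complete, even when the interaction graph, which has an arc from each input of a gate to each of its outputs, has total degree at most three.*

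**Theorem A.4** (Alon, Seymour and Thomas [18]). *Given $h$ and a vertex-weighted graph on at most $N$ vertices, one can find in polynomial time either a $K_h$ minor, or at most $h^{3/2}\sqrt N$ vertices whose deletion leaves no component with more than $2/3$ of the total weight.*

## B Proof of Theorem 3.1

We may assume $d\ge2$. For a symmetric block matrix $X$, write $X_k$ for a diagonal block and $X_e$ for the $2n\times2n$ principal block of an edge $e$. Call these the *local blocks*. With $d_k$ the degree of $k$, define the Gaussian Bethe functional
$$\Phi(X)=\sum_e\ln\det X_e-\sum_k(d_k-1)\ln\det X_k.$$

We first show that $\Phi$ nearly dominates $\ln\det$ on a spread network. We then build a matrix which nearly attains equality. Finally, we show that many large eigenvalues would let us perturb this matrix into a violation.

### B.1 A Determinant Inequality

**Lemma B.1.** *For all $\Lambda\ge1$ and $\delta>0$ there is $\kappa=\kappa(d,n,c_0,\Lambda,\delta)>0$ such that the following holds w.h.p. Every $X\succ0$ with $\|X\|_F^2\le\kappa N^2$, whose local blocks have spectrum in $[1/\Lambda,\Lambda]$, satisfies*
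$$\ln\det X\le\Phi(X)+\delta N.$$

*Proof.* Set $Y_{kl}=X_k^{-1/2}X_{kl}X_l^{-1/2}$. Then $Y_k=I$, $\|Y\|_F\le\Lambda\|X\|_F$, and
$$\ln\det X-\Phi(X)=\ln\det Y-\sum_e\ln\det Y_e.$$
On edges, $Y_{kl}$ lies in the compact set $\mathcal C=\{C:\|C\|\le1-\Lambda^{-2}\}$.

*A kernel independent of $X$.* Let $\Sigma_C=\begin{pmatrix}I&C\\C^\top&I\end{pmatrix}$, and let $\phi_C$ be the density of $\mathcal N(0,\Sigma_C)$ relative to $\mathcal N(0,I)$. Write $\mathbb E_C$ for expectation over independent samples from $\mathcal N(0,\Sigma_C)$.

The quantity $\mathbb E_C\ln\phi_{C'}$ is continuous in $(C,C')$ and equals $-\frac12\ln\det\Sigma_C$ at $C'=C$. So there is a finite set $\mathcal C_0\subset\mathcal C$, closed under transposition, such that each $C\in\mathcal C$ has some $C'\in\mathcal C_0$ with
$$\mathbb E_C\ln\phi_{C'}\ge-\tfrac12\ln\det\Sigma_C-\tfrac\delta{2d}.$$
Fix an integer $q\ge\frac2\delta\big(2c_0+d(\ln|\mathcal C_0|+3)\big)$. For $a,b\in(\mathbb R^n)^q$, define the symmetric kernel
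$$K(a,b)=\min\Big\{L,\ \frac1{|\mathcal C_0|}\sum_{C'\in\mathcal C_0}\prod_{j=1}^q\phi_{C'}(a_j,b_j)\Big\}.$$
The logarithm of the untruncated kernel grows at most quadratically, and $a,b$ are each standard Gaussian under $\mathbb E_C$. We can therefore fix $L$ so large that truncation lowers the expected logarithm by at most $1$, uniformly in $C$. Thus
$$\mathbb E_C\ln K\ge-\tfrac q2\ln\det\Sigma_C-\tfrac{q\delta}{2d}-\ln|\mathcal C_0|-1.\tag{3}$$
Also $\mathbb E_0K\le1$. By continuity in total variation, there is $\tau\in(0,1)$ such that $\mathbb E_CK\le2$ whenever $\|C\|_F\le\tau$. Put $\kappa=\tau^2/(\Lambda^2L)$.

*One event for all $X$.* Let $y_1,\dots,y_N\in(\mathbb R^n)^q$ be independent standard Gaussians, and define
$$\bar K(y)=\frac1{N^2}\sum_{k,l}K(y_k,y_l),\qquad Z(G)=\mathbb E_y\prod_{\{k,l\}\in G}\frac{K(y_k,y_l)}{\bar K(y)}.$$
For any numbers $a_e\ge0$ indexed by pairs, the spread condition gives
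$$\mathbb E_G\prod_{e\in G}a_e\le\sum_F\Big(\frac{c_0}N\Big)^{|F|}\prod_{e\in F}a_e\le\exp\Big(\frac{c_0}N\sum_ea_e\Big).$$
Hence $\mathbb EZ\le e^{c_0N/2}$, and w.h.p. $\ln Z(G)\le c_0N$. Fix such a $G$.

*Change of measure.* Let $\mu$ be the law of $q$ independent samples from $\mathcal N(0,Y)$. Since $Y_k=I$, its relative entropy with respect to the standard Gaussian is $-\frac q2\ln\det Y$. At most $N^2/L$ ordered pairs, including the diagonal ones, have $\|Y_{kl}\|_F>\tau$. Hence $\mathbb E_\mu\bar K\le3$. Jensen's inequality and (3) now give
$$\begin{aligned}c_0N\ge\ln Z&\ge\tfrac q2\ln\det Y+\sum_{\{k,l\}\in G}\big(\mathbb E_\mu\ln K(y_k,y_l)-\ln3\big)\\&\ge\tfrac q2\Big(\ln\det Y-\sum_e\ln\det Y_e\Big)-\tfrac{dN}2\Big(\tfrac{q\delta}{2d}+\ln|\mathcal C_0|+3\Big).\end{aligned}$$
The choice of $q$ completes the proof. ∎

### B.2 The Case of Equality

Let $W$ be a weighting. Put $\tilde\lambda=\tilde\lambda(W)\in[0,d]$ and $z=\tilde\lambda+\eta$. Functions of $\tilde W$ commute with deck transformations, so their local blocks are well defined on $G$. Let $\Gamma$ collect the local blocks of $(z-\tilde W)^{-1}$, and set
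$$X^0=f(W),\qquad f(s)=\frac1{z-\min(s,\tilde\lambda)}.$$
The matrix $X^0$ and the local blocks of $\Gamma$ have spectrum in $[1/(2d+\eta),1/\eta]$.

**Lemma B.2.** *The derivative of $\Phi$ at $\Gamma$ in a symmetric direction $Q$ is $\operatorname{tr}((z-W)Q)$. Moreover, for each $\xi>0$, w.h.p. every weighting satisfies*
$$\sum_e\|X^0_e-\Gamma_e\|+\sum_k\|X^0_k-\Gamma_k\|\le\xi N,\qquad|\ln\det X^0-\Phi(\Gamma)|\le\xi N.$$

*Proof.* We use the usual Schur complement recursion on a tree. Let $\tilde W^{l\setminus k}$ be the restriction of $\tilde W$ to the branch at $l$ pointing away from $k$. Put $E_{kl}=W_{kl}[(z-\tilde W^{l\setminus k})^{-1}]_{ll}W_{lk}$. Then
$$\Gamma_k^{-1}=z-\sum_{l\sim k}E_{kl},\qquad\Gamma_{\{k,l\}}^{-1}=\begin{pmatrix}\Gamma_k^{-1}+E_{kl}&-W_{kl}\\-W_{lk}&\Gamma_l^{-1}+E_{lk}\end{pmatrix}.$$
The gradient of $\Phi$ therefore has edge blocks $-W_{kl}$ and diagonal blocks $\Gamma_k^{-1}+\sum_lE_{kl}=z$. This is the first claim.

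Now let $z$ vary over $(\tilde\lambda,\infty)$. The first claim gives
$$\frac{\partial}{\partial z}\Phi(\Gamma)=-\sum_k\operatorname{tr}\big[(z-\tilde W)(z-\tilde W)^{-2}\big]_{kk}=-\sum_k\operatorname{tr}\Gamma_k.$$
It follows that
$$\Phi(\Gamma)=-\sum_k\operatorname{tr}[\ln(z-\tilde W)]_{kk},\tag{4}$$
since both sides have the same derivative and equal $-Nn\ln z+o(1)$ as $z\to\infty$.

Return to $z=\tilde\lambda+\eta$, where $f(\tilde W)=(z-\tilde W)^{-1}$. The functions $f$ and $\ln f$ are Lipschitz on $[-d,d]$, uniformly in $W$. They can thus be approximated, to any fixed accuracy, by polynomials of a degree $\ell$ independent of $W$.

If the ball of radius $\ell+1$ about $k$ is a tree, such polynomials in $W$ and $\tilde W$ have the same local blocks at $k$ and at its edges. By Lemma A.2 there are $o(N)$ other agents, each contributing a bounded error. Both estimates follow, using (4) and $\ln\det X^0=\operatorname{tr}\ln f(W)$. ∎

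### B.3 Spreading Out the Unstable Directions

**Lemma B.3.** *Suppose every subset $S'$ of a set $S$ spans at most $(1+\theta)|S'|$ edges. Then every weighting satisfies $\lambda_1(W|_S)\le(1+\theta)\tilde\lambda(W)$.*

*Proof.* By the fractional form of Hall's theorem, each edge inside $S$ can split mass $1/(1+\theta)$ between its endpoints so that no agent receives more than $1$. This is a fractional matching between edges and agents, and hence an average of integral matchings.

The matched edges form a random subgraph $F$ which contains each edge inside $S$ with probability exactly $1/(1+\theta)$. Each component of $F$ has at most one cycle. Writing $W_F$ for $W$ with all other edges set to zero, we have $W|_S=(1+\theta)\mathbb EW_F$.

It remains to show that $\lambda_1(W_F)\le\tilde\lambda$. The universal cover of a component of $F$ is a subtree of $\tilde G$, so its operator is a principal submatrix of $\tilde W$. A tree is its own cover. The cover of a component with one cycle is an infinite chain of copies of a spanning tree. Repeating a vector on many consecutive copies reproduces its Rayleigh quotient in the limit. ∎

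**Lemma B.4.** *There is $M=M(d,c_0,\eta)$ such that the following holds w.h.p. If a weighting satisfies $\lambda_p(W)\ge z+\eta$, then some $Q\succeq0$ satisfies*
$$\max_k\operatorname{tr}Q_k\le M,\qquad\|Q\|_F\le N/\sqrt p,\qquad\operatorname{tr}((W-z)Q)\ge\eta N/2.$$

*Proof.* Take $c_1$ from Lemma A.2 with $\theta=\eta/d$. Choose an integer $\ell$ with $d\pi^2/(8\ell^2)\le\eta/2$, and put $M=d^\ell/c_1$.

Let $P$ be $N/p$ times the projection onto the top $p$ eigenvectors. Then $\operatorname{tr}P=N$, $\|P\|_F=N/\sqrt p$ and $\operatorname{tr}((W-z)P)\ge\eta N$. The set $S_0=\{k:\operatorname{tr}P_k>M\}$ has at most $N/M$ elements.

We remove $S_0$ by IMS localisation. Put $\varphi_k=\frac\pi2\min(1,\operatorname{dist}(k,S_0)/\ell)$. Let $\chi$ and $\chi'$ multiply block $k$ by $\sin\varphi_k$ and $\cos\varphi_k$ respectively. The matrix $\chi W\chi+\chi'W\chi'$ has blocks $\cos(\varphi_k-\varphi_l)W_{kl}$, so it is within $\eta/2$ of $W$ in norm.

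The support of $\chi'$ has at most $d^\ell|S_0|\le c_1N$ agents. As $(1+\theta)\tilde\lambda\le z$, Lemma B.3 gives $\chi'(W-z)\chi'\preceq0$. Therefore
$$\eta N\le\operatorname{tr}((W-z)P)\le\operatorname{tr}((W-z)\chi P\chi)+\eta N/2.$$
Since $\chi$ vanishes on $S_0$, the matrix $Q=\chi P\chi$ has all three properties. ∎

### B.4 Completing the Proof

*Proof of Proposition 3.4.* Suppose $\lambda_p(W)\ge\tilde\lambda+2\eta$. Take $Q$ from Lemma B.4 and put $X=X^0+tQ$, with $t\in(0,1]$. The local blocks of $X$ and of $\Gamma+tQ$ have spectrum in $[1/\Lambda,\Lambda]$, where $\Lambda=\max(2d+\eta,\,1/\eta+2M)$.

On this convex set of blocks, $\ln\det$ has bounded first and second derivatives. Taylor's theorem and Lemma B.2 give a constant $C_1=C_1(d,n,\Lambda)\ge\eta$ such that
$$\Phi(X)\le\ln\det X^0+t\operatorname{tr}((z-W)Q)+C_1(t^2+\xi)N.$$
Choose $t=\eta/(4C_1)$ and $\xi=t\eta/(8C_1)$. Since $X\succeq X^0$,
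$$\Phi(X)\le\ln\det X-t\eta N/8.\tag{5}$$

Now take $\kappa$ from Lemma B.1 with $\delta=t\eta/16$. None of these constants depends on $p$ or $W$, so we may set $p=\lceil4/\kappa\rceil$. For large $N$,
$$\|X\|_F\le\sqrt{Nn}/\eta+N/\sqrt p\le\sqrt\kappa\,N.$$
Then (5) contradicts Lemma B.1. ∎

*Proof of Theorem 3.1.* Restricting $\tilde W$ to one edge shows that $\|W_{kl}\|\le\tilde\lambda(W)<1$, so the gain matrix is a weighting. Proposition 3.4 with $\eta=\gamma/2$ gives $\lambda_p(W)<1-\gamma$. The matrix $U$ of Section 3.2 therefore satisfies $\|U\|^2\le2dT_+$ and
$$\langle v,(A-UU^\top)v\rangle\le2(1-\gamma)\langle v,Dv\rangle.$$
By Lemma A.1, the rewards (2) have a unique, globally stable QRE $x(w)$. The map $w\mapsto x(w)$ is Lipschitz with a constant independent of $N$.

Every QRE $\bar x$ of the original game is a QRE of (2) for $w=U^\top\bar x$, and so equals $x(U^\top\bar x)$. Taking $\psi(x)=U^\top(\bar x-x)$ proves 1. All these targets lie in the ball of radius $\|U\|\sqrt N$ in $\mathbb R^p$, and covering this ball proves 2.

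For 3, an approximate eigendecomposition gives, in polynomial time, a rational $U$ satisfying the displayed inequality with $\gamma/2$ in place of $\gamma$. Take a grid of spacing $\tau$ covering the ball. At each grid point, compute $x(w)$ to accuracy $\tau$ by Lemma A.1.

Every QRE lies within $O(\tau)$ of a computed point. The logit response has a polynomially bounded Lipschitz constant, so an inverse-polynomial $\tau$ makes that point an $\epsilon/4$-QRE within distance $\epsilon$. Evaluate each residual to accuracy $\epsilon/4$, and keep the points whose estimate is at most $\epsilon/2$. The grid has $O(\sqrt N/\tau)^p$ points, so the total time is polynomial. ∎

## C Proof of Theorem 3.2

**Two-action games.** Let $\zeta=(1,-1)^\top$, $m_k=\zeta^\top x_k$ and $A^{kl}=J_{kl}\zeta\zeta^\top$. To give agent $k$ a bias $b_k$, choose a neighbour $l$, add $b_k\zeta\mathbf 1^\top$ to $A^{kl}$, and subtract its transpose from $A^{lk}$. This changes neither $\sigma_I$ nor the response of $l$. Then $\sigma_I\le\sigma$ whenever all $|J_{kl}|\le\sigma/4$, and $x$ is an $\epsilon$-QRE exactly when
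$$\Big|m_k-\tanh\frac{\sum_lJ_{kl}m_l+b_k}{T_k}\Big|\le\epsilon\quad\text{for all }k.\tag{6}$$

**Lemma C.1.** *Let $H$ be connected with $\sigma\nu(H)>4$. Set $J_{kl}=\sigma/4$ on its edges and $b=0$. Then $m=0$ is a QRE at which the Jacobian of (QLD) has a positive eigenvalue, and there are two further QRE $\pm m^H\ne0$.*

*Proof.* In the coordinates $y=\operatorname{artanh}m$, (QLD) reads $\dot y=\frac\sigma4H\tanh y-Dy$. Its Jacobian at $0$ is $\frac\sigma4H-D$, which has a positive eigenvalue because $\sigma\nu(H)>4$.

The map $m\mapsto\tanh(\frac\sigma4D^{-1}Hm)$ is monotone, and it increases every small positive multiple of the Perron vector of $D^{-1}H$. Its iterates from such a point converge to a positive fixed point $m^H$. The map is odd, so $-m^H$ is also fixed. ∎

**Cells.** Choose a maximal set of centres at pairwise distance greater than $2R$. A breadth-first search from all centres at once partitions $G$ into connected *cells*. Each cell contains the ball of radius $R$ about its centre and has at most $d^{2R+1}$ agents. So each cell $H$ satisfies $\sigma\nu(H)>4$. Cells, together with their rates, fall into finitely many isomorphism types, and all constants below depend only on this finite list and on $\sigma$.

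*Proof of parts 1 and 2.* Play the game of Lemma C.1 in each cell, with zero payoffs between cells. Some type occurs $\Omega(N)$ times, so the Jacobian at $m=0$ has a positive eigenvalue of geometric multiplicity $\Omega(N)$. Steering with $p$ signals changes the Jacobian by a matrix of rank at most $p$. The eigenvalue survives whenever $p$ is smaller than its multiplicity, which proves 1.

Every choice of signs $\pm m^H$ across the cells gives a QRE. Taking the signs from a binary code of positive rate and relative distance $1/4$ proves 2. ∎

For part 3, we tune each cell to its bifurcation point. There it responds to a weak input by taking a cube root, and so acts as an amplifier.

**Lemma C.2.** *Suppose each of a set of cells $H$ is given an offset $\beta_H$ and at most two adjacent input cells $H'$ from the set, with coefficients $c_{HH'}$. Suppose these numbers have absolute value at most $6$, and no two cells are inputs of each other. One can construct a game with $\sigma_I\le\sigma$, and linear functions $\alpha_H$ of $m|_H$, such that every $\epsilon$-QRE satisfies*
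$$\Big|\alpha_H^3-\beta_H-\sum_{H'}c_{HH'}\alpha_{H'}\Big|\le1.\tag{7}$$
*Here $\epsilon>0$ does not depend on $N$.*

*Proof.* Let $s>0$ be a small constant and put $\epsilon=s^4$. Inside a cell $H$, use the coupling $J_H=1/\nu(H)<\sigma/4$. By Perron–Frobenius, $D-J_HH$ is positive semidefinite with kernel spanned by a positive vector $u$. Scale $u$ so that $\sum_{k\in H}T_ku_k^4=3$.

Give one agent $k\in H$ the bias $s^3\beta_H/u_k$. For each input $H'$, with kernel vector $u'$, choose an edge with $k\in H$ and $l\in H'$, and set
$$J_{kl}=\frac{s^2c_{HH'}}{u_ku'_l},\qquad J_{lk}=0.$$
All other payoffs are zero. Round these parameters to rationals with error at most $s^4$. For small $s$, every $|J_{kl}|\le\sigma/4$.

Let $m$ satisfy (6). Let $\omega$ be the larger of $s$ and the maximum of $|m_k|$ over the given cells. In the limit $s=0$, the equation of a cell is $D\operatorname{artanh}m=J_HHm$. Its only solution is $0$, because it implies $\langle m,D\operatorname{artanh}m\rangle\le\langle m,Dm\rangle$. Outside influences on a cell are $O(s^2)$, so by compactness $\omega\to0$ as $s\to0$, uniformly in $N$.

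Let $g$ be the field on $H$ due to its bias and its inputs, so that $g=O(s^2\omega)$. Expanding $\operatorname{artanh}$ in (6), with cubes taken entrywise, gives
$$(D-J_HH)m+\tfrac13Dm^3=g+O(\omega^4).\tag{8}$$
In particular $(D-J_HH)m=O(\omega^3)$. Hence $m|_H=a_Hu+O(\omega^3)$, where $a_H=\langle u,m\rangle/\|u\|^2$. Taking the inner product of (8) with $u$ yields
$$a_H^3=s^3\beta_H+s^2\sum_{H'}c_{HH'}a_{H'}+O(\omega^4).$$
If $\omega>s$, apply this in a cell attaining the maximum, where $\omega=O(|a_H|)$. We obtain $\omega^3=O(s^2\omega+\omega^4)$. So $\omega=O(s)$ in every case. With $\alpha_H=a_H/s$, the error in (7) is $O(s)$, which is at most $1$ for small $s$. ∎

*Proof of part 3.* Take an instance as in Theorem A.3 and subdivide each arc of its interaction graph once. The result is a simple graph $F$ of maximum degree three on $h\le3N^{1/20}$ vertices.

Contract each cell of $G$ to a vertex, weighted by its size, and apply Theorem A.4. A separator would correspond to at most $d^{2R+1}h^{3/2}\sqrt N<N^{3/5}$ agents, contrary to the hypothesis. We therefore obtain a $K_h$ minor. Within each branch set, the at most three edges needed by $F$ can be joined to a single vertex by internally disjoint paths. This gives a subdivision of $F$.

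Each node of the circuit now has a cell, and each arc has its own directed path with at least one interior cell. Apply Lemma C.2 with the following targets for $\alpha^3$, where $\alpha'$ and $\alpha''$ belong to the immediately preceding cells.

| Cell | Target |
|---|---|
| Output of NOT | $-2\alpha'$ |
| Output of NOR | $-4\alpha'-4\alpha''-6$ |
| First interior cells on the two paths of PURIFY | $4\alpha'+2$ and $4\alpha'-2$ |
| Any other cell of the subdivision (a *copy*) | $2\alpha'$ |

Decode $\alpha\ge1$ as $1$, $\alpha\le-1$ as $0$, and other values as $\bot$. The coefficients of the $\alpha_H$ come from a fixed finite set of algebraic numbers, so decoding takes polynomial time.

By (7), the largest magnitude $\alpha_*$ satisfies $\alpha_*^3\le8\alpha_*+7$, so $\alpha_*<3.2$. Each copy therefore has $|\alpha|^3<7.4$, and hence $|\alpha|<2$. We now check the gates.

- Copies preserve the values $0$ and $1$, and NOT cells exchange them.
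- A NOR cell reads two copies. If both are at most $-1$, its target is at least $2$, so it outputs $1$. If one is at least $1$, its target is at most $-4+8-6=-2$, so it outputs $0$.
- The two PURIFY cells read the same number $\alpha'$. If $\alpha'\ge0$ the first outputs $1$, and if $\alpha'\le0$ the second outputs $0$. If $|\alpha'|\ge1$, both reproduce the input. Copies carry these values to the output nodes.

Every $\epsilon$-QRE thus decodes to a solution. ∎

## D Remaining Proofs

*Proof of Corollary 3.3.* The uniqueness column follows from (1) and Lemma A.1. This also gives tractability on the torus, with no signals. Tractability in the random models follows from (1), Lemma A.2 and Theorem 3.1.

For intractability, let $\hat G$ be the $d$-regular tree, $\tilde B$ or $\mathbb Z^j$ respectively. It covers each component of $G$. Give each step $kl$ of a walk the weight $(T_kT_l)^{-1/2}$. Closed walks of length $2R$ from a vertex of $\hat G$ project injectively to closed walks inside the corresponding ball $H$ of $G$. So $\nu(H)^{2R}$ is at least their total weight.

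The $2R$-th root of this weight tends to $\nu(\hat G)$, by the standard formula for the norm of an irreducible nonnegative symmetric operator [19]. There are finitely many types of starting vertex. Hence, if $\sigma\nu(\hat G)>4$, one radius $R$ works for all balls. Note that $\nu(\mathbb Z^j)=2j/T$.

Finally, suppose that deleting at most $N^{3/5}$ agents left no component larger than $2N/3$. Some union of components would then have size between $N/4$ and $2N/3$, and edge boundary $O(N^{3/5})$. But such sets have edge boundary $\Omega(N)$ w.h.p. in random regular networks with $d\ge3$ [20], and in random lifts of connected graphs with more edges than vertices [21]. In the torus their boundary is $\Omega(N^{1-1/j})$ [22], and $1-1/j\ge2/3$. So Theorem 3.2 applies in full. ∎

*Proof of Proposition 4.1.* Let $k'$ be the partner of $k$ in the matching. Let $\Omega$ be the antisymmetric Rock–Paper–Scissors matrix, so that $\Omega\mathbf 1=0$ and $\|\Omega v\|=\sqrt3\|v\|$ when $v$ sums to zero. Put $A^{kl}=\frac\sigma2I$ on every edge, and add $\kappa\Omega$ when $l=k'$. Then $\sigma_I=\sigma$, and the uniform strategy $\bar x$ is a QRE.

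Let $x$ be any QRE and put $v=x-\bar x$. With $\Pi$ the projection onto vectors summing to zero,
$$T\,\Pi(\ln x_k-\ln\bar x_k)=\tfrac\sigma2\sum_{l\sim k}v_l+\kappa\Omega v_{k'}.\tag{9}$$
Take the inner product with $v_k$ and add the same identity for $k'$. The terms in $\kappa$ cancel, giving $\mathrm{KL}(\bar x_k\|x_k)\le\sigma d/T$. So every probability is at least some $c>0$ independent of $\kappa$ and $N$. Then (9) gives
$$\sqrt3\,\kappa\|v\|\le(T/c+\sigma d/2)\|v\|.$$
For a large constant $\kappa$, the QRE is therefore unique.

In the coordinates $y_k=\Pi\ln x_k$, (QLD) reads $\dot y_k=\Pi r_k(x)-Ty_k$. Interior trajectories are bounded in these coordinates, so they can converge only to $\bar x$. On perturbations common to all agents, the Jacobian at $\bar x$ has eigenvalues $\sigma d/6-T\pm i\kappa/\sqrt3$. Their real part is positive. By the centre-stable manifold theorem, the set of initial conditions converging to $\bar x$ is null. ∎
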